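\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Long-term Causal Inference Under Persistent Confounding\\
with an Unrepresentative or Nonrandomized Experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a short-term experiment must satisfy in order to remove persistent confounding from long-term observational data. Imbens, Kallus, Mao and Wang identify the long-term effect from three sequential short-term outcomes. They require the unobserved confounder to be balanced both across the experimental arms (randomization) and across the two samples (external validity). We show that either requirement can be dropped, and sometimes both. Together they imply an ordinal condition: two latent density ratios rank individuals in opposite orders. If the confounder takes finitely many values, then under the original completeness conditions this ordinal condition alone identifies the effect. So does either balance requirement alone, outside a null set of parameters. For an arbitrary confounder, any two of the three conditions suffice and no single one does, provided that the selection bridge equation can be iterated with controlled growth. This proviso concerns only the observed distribution, and it cannot be truncated at any finite order. Neither balance requirement is needed if enrollment and compliance depend only on the treatment that a person would choose. For finite confounders we also give a root-$n$ estimator and confidence intervals.
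\end{abstract}

\section{Introduction}\label{sec:intro}

A training program is judged by earnings years later, and a change to an online platform by the users it eventually retains. Experiments seldom last that long. Administrative records do, but in them people choose their own treatment. The traits behind that choice, such as ability or motivation, are often unrecorded and influence outcomes at every horizon.

\citet{IKMW}, henceforth IKMW, call this \emph{persistent confounding} and show how to overcome it by combining the two kinds of data. They split the short-term outcomes into three sequential groups and use the first and third as proxies for the confounder. Their main identification theorems require that, given the covariates, each arm of the experiment have exactly the confounder distribution of the observational population. Experiments often miss this standard. They recruit volunteers, they run at other sites, and their participants switch arms. The formulas of IKMW then average over the wrong populations and can have the wrong sign (Example~\ref{ex:discrete}).

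In this paper, we identify the same effect from the same data without exact balance. The additional information lies in the joint distribution of the first and third short-term outcomes \emph{in the experiment}, which the bridge formulas in IKMW's main theorems do not use. Within each treatment arm, it reveals the distribution of a latent density ratio between the two samples. The remaining difficulty is to match latent types across arms, because every proxy may be affected by the treatment. Randomization and external validity together supply more than this matching needs.

We obtain the following results.
\begin{itemize}
\item For a confounder with finitely many values, randomization and external validity can \emph{both} be replaced by an ordinal condition that they imply. Nothing is added to IKMW's two completeness conditions (Corollary~\ref{cor:finite}). Generically, either of the two also suffices by itself (Theorem~\ref{thm:generic}).
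\item For an arbitrary confounder, \emph{either} of the two can be replaced by the ordinal condition, and both can be replaced by a model of volunteering and crossover (Theorem~\ref{thm:main}). Here we need an iterated form of IKMW's selection bridge equation. It involves only observed variables, and in some standard models it follows from the original equation.
\item Neither the number of conditions nor the number of iterations can be reduced (Theorem~\ref{thm:limits}).
\item For finite confounders we construct an asymptotically normal estimator whose nuisance functions are ordinary regressions (Theorem~\ref{thm:normal}).
\end{itemize}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:setup} states the model. Section~\ref{sec:id} contains the identification results, Section~\ref{sec:est} treats inference, and Section~\ref{sec:ext} gives two extensions. Section~\ref{sec:concl} concludes. Proofs are in the appendix.

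\section{Related Literature}\label{sec:lit}

\subsection{Data Combination for Long-term Causal Inference}
The data structure we use is that of \citet{ACI}, who assume internal and external validity of the experiment. The proximal strategies of IKMW and \citet{Ghassami} keep both assumptions, as does the recent design of \citet{Kawato}. \citet{HungChen} use proxies to extend the surrogate index to confounded settings.

The closest result to ours is in Appendix E.3 of IKMW. It lets the confounder distribution differ between samples, but requires a randomized experiment and two of the three short-term outcomes to be measured \emph{before} treatment. We let treatment affect all three. \citet{Ghassami} weaken external validity to equality of short-term average effects when the confounding bias is the same at both horizons. \citet{Obradovic} allows imperfect compliance and derives bounds, while retaining external validity.

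\subsection{Proxies and Latent Variable Models}
Bridge functions come from proximal causal inference \citep{Miao,Kallus}. A second tradition recovers latent distributions from conditionally independent measurements. \citet{HuiWalter} treat two binary tests applied in two populations. Spectral methods for more general models are developed by \citet{Hu}, \citet{HuSchennach}, \citet{KS} and \citet{HuShum}, and are applied to confounding by \citet{KurokiPearl} and \citet{Deaner}. \citet{Guo} compare the two traditions. The eigendecomposition in Section~\ref{sec:est}, and the use of an ordering to label latent classes, are taken from this literature.

Our recursion for latent moments is analogous to that of \citet{Mazaheri}, who recover a finite mixture of treatment effects using a proxy that treatment does not affect. We match distributions by rank as in \citet{AtheyImbens}, and adjust for a balancing score as in \citet{RR}. \citet{Xi} align unpaired data through a shared latent propensity score. What we add is the identification of long-term effects under conditions weaker than experimental balance, and the limits of that weakening. Our general argument recovers only a scalar function of the confounder, whose dimension is unrestricted.

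\section{Problem Setup}\label{sec:setup}

Let $A\in\{0,1\}$ be the treatment received, $X$ the covariates and $U$ the unobserved confounder. The potential outcomes are $Y(a)\in\R$ in the long term and $S(a)=(S_1(a),S_2(a),S_3(a))$ in the short term, with $Y=Y(A)$ and $S=S(A)$. The variable $G\in\{O,E\}$ indicates the observational or the experimental sample. We observe i.i.d.\ copies of $(G,X,A,S,Y\ind{G=O})$. All variables take values in standard Borel spaces. The target is
\[
\tau=\mu(1)-\mu(0),\qquad \mu(a)=\E[Y(a)\mid G=O],
\]
and we assume that these means are finite. A quantity is \emph{identified} under a set of conditions if it has the same value in any two models that satisfy them and have the same observed distribution. The two models may have different latent spaces.

Outside Section~\ref{sec:est} we condition on $X=x$ and suppress it. Every assumption is imposed for almost every $x$, and every function and constant may depend on $x$. Identification of the conditional effects gives that of $\tau$ by integration over the distribution of $X$ given $G=O$.

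Write $\PP_{ga}$ and $\E_{ga}$ for probability and expectation given $G=g,A=a$, and $Q_{ga}$ for the distribution of $U$ under $\PP_{ga}$. Let
\[
\pi_{ga}=\PP(A=a\mid G=g),\quad e(U)=\PP(A=1\mid U,G=O),\quad m_a(U)=\E[Y(a)\mid U,G=O].
\]

\subsection{Basic Assumptions}

\begin{assumption}[Latent Exchangeability]\label{as:exch}
For each $a$ and $g$,
\[
(Y(a),S(a))\perp A\mid U,G=O,\qquad S(a)\perp(A,G)\mid U,
\]
and $\PP(A=a,G=g\mid U)>0$ almost surely.
\end{assumption}

\begin{assumption}[Sequential Outcomes]\label{as:seq}
For each $a$, $(Y(a),S_3(a))\perp S_1(a)\mid S_2(a),U,G=O$.
\end{assumption}

For $i\in\{1,3\}$, call $S_i$ \emph{complete} if, for each $a$ and almost every $s_2$, the following holds under $\PP_{Oa}(\cdot\mid S_2=s_2)$: an integrable function of $U$ whose conditional mean given $S_i$ is zero must vanish almost surely.

\begin{assumption}[Completeness]\label{as:comp}
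$S_3$ is complete.
\end{assumption}

Assumption~\ref{as:exch} follows from Assumptions 1--3 of IKMW. It says that individuals of the same type have the same short-term response in both samples, but it lets the proportions of types differ. Assumption~\ref{as:seq} is their Assumption 4. Their Assumption 5 is completeness of both $S_3$ and $S_1$.

\subsection{Conditions on the Distribution of the Confounder}

By Assumption~\ref{as:exch}, the four distributions $Q_{ga}$ have the same null sets. Define the \emph{latent density ratios}
\[
W_a=w_a(U),\qquad w_a=\frac{dQ_{Ea}}{dQ_{Oa}}.
\]
We consider four conditions. None is maintained throughout.
\begin{description}
\item[(R) Randomization.] $Q_{E0}=Q_{E1}$, that is, $U\perp A\mid G=E$.
\item[(V) External validity.] $\pi_{E0}Q_{E0}+\pi_{E1}Q_{E1}=\pi_{O0}Q_{O0}+\pi_{O1}Q_{O1}$, that is, $U\perp G$.
\item[(M) Opposite ordering.] There is a scalar $Z=z(U)$ such that, almost surely, $W_1$ is a strictly decreasing function of $Z$, $W_0$ is a strictly increasing function of $Z$, and $e(U)$ is a measurable function of $Z$.
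\item[(C) Choice-based enrollment.] $Q_{Ea}=(1-c_a)Q_{Oa}+c_aQ_{O,1-a}$ for unknown $c_0,c_1\in(0,1]$.
\end{description}

The leading case of (M) is $Z=e(U)$. It then says that types who are keener on treatment are more heavily represented among the observational treated than among the experimental treated, and that the reverse holds among controls.

To interpret (C), let $A^*$ be the treatment that a member of the observational population would choose. Suppose that the chance of ending up in experimental arm $a$ depends on $(U,A^*)$ only through $A^*$, and is positive when $A^*=1-a$. Then (C) holds. It allows would-be takers to volunteer more often, and participants to cross over to their preferred treatment, at unknown rates. In general it violates both (R) and (V).

Theorems 1--3 and 8 of IKMW assume both (R) and (V). All of our conditions follow from theirs.

\begin{lemma}\label{lem:implied}
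Under Assumption~\ref{as:exch}, \textup{(R)} and \textup{(V)} together imply \textup{(C)}, and \textup{(C)} implies \textup{(M)}.
\end{lemma}

\begin{example}[Discrete Setting]\label{ex:discrete}
Let $U\in\{1,\dots,k\}$ with $e(1)<\dots<e(k)$, and put $r_a(u)=Q_{Ea}(u)/\PP(U=u\mid G=O)$. Conditions (R) and (V) together say that $r_0=r_1=1$. Since $w_1\propto r_1/e$ and $w_0\propto r_0/(1-e)$, condition (M) holds as soon as
\[
\frac{r_1(u+1)}{r_1(u)}<\frac{e(u+1)}{e(u)},\qquad
\frac{r_0(u+1)}{r_0(u)}>\frac{1-e(u+1)}{1-e(u)}\qquad(u<k).
\]
Thus $2(k-1)$ equations become strict inequalities, which are easier to meet when confounding is stronger.

For instance, take two equally common types with $e=(0.1,0.9)$. IKMW require type 2 to make up exactly half of each experimental arm. Condition (M) holds if its share is below $0.9$ among the treated and above $0.1$ among the controls. If both shares are $0.8$ and the two types have effects $-2$ and $1$, then $\tau=-0.5$, whereas IKMW's formulas return $0.4$.
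\end{example}

\begin{example}[Shift Along the Propensity Score]\label{ex:shift}
Let $U$ be arbitrary and let (R) hold. Suppose that the distribution of $U$ given $G=O$ has density $\rho(e(u))$ relative to its distribution given $G=E$. Then $w_1\propto1/\{e\rho(e)\}$ and $w_0\propto1/\{(1-e)\rho(e)\}$. So (M) holds for every unknown $\rho$ such that $t\rho(t)$ strictly increases and $(1-t)\rho(t)$ strictly decreases. Condition (V) is the case $\rho=1$. For a multivariate continuous $U$, (M) does restrict the shift to act through a single index.
\end{example}

\section{Identification}\label{sec:id}

We first recover the distribution of $(W_a,Y)$ within each arm, and then match the two arms.

\subsection{Iterated Selection Bridge Functions}

Let $\ell_a$ be the density of the distribution of $S$ under $\PP_{Ea}$ relative to its distribution under $\PP_{Oa}$. Call a function $f$ of $S$ \emph{admissible} in arm $a$ if $\E_{Oa}[\{1+\ell_a(S)\}|f|\mid S_2]<\infty$ almost surely.

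\begin{assumption}[Iterated Selection Bridge Functions]\label{as:bridge}
For each $a$ there are admissible functions $q_{a,j}(S_1,S_2)$, $j\ge0$, with $q_{a,0}=1$ and
\begin{equation}\label{eq:rec}
\E_{Oa}\big[q_{a,j}-\ell_a(S)\,q_{a,j-1}\mid S_3,S_2\big]=0,\qquad j\ge1.
\end{equation}
Moreover, $\sum_j \frac{t^j}{j!}\,\E_{Oa}\big|\E_{Oa}[q_{a,j}\mid S_2]\big|<\infty$ for some $t>0$.
\end{assumption}

This is a property of the observed distribution. For $j=1$, \eqref{eq:rec} is the selection bridge equation in Lemma 2 of IKMW, which depends on the experiment only through $(S_2,S_3)$. The later equations also use $S_1$ in the experiment.

\begin{lemma}\label{lem:moments}
Suppose that Assumptions~\ref{as:exch}--\ref{as:comp} hold, and that admissible functions $q_{a,0}=1,\dots,q_{a,J}$ solve \eqref{eq:rec} for $j\le J$. Then for $j\le J$ and every bounded measurable $r$,
\begin{equation}\label{eq:moments}
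\E_{Oa}[q_{a,j}\mid U,S_2]=W_a^j,\qquad
\E_{Oa}[q_{a,j}\,r(Y)\mid S_2]=\E_{Oa}[W_a^j\,r(Y)\mid S_2].
\end{equation}
Under Assumptions~\ref{as:exch}--\ref{as:bridge}, the distribution of $(W_a,Y)$ under $\PP_{Oa}$ is identified.
\end{lemma}

By \eqref{eq:moments}, the series in Assumption~\ref{as:bridge} equals $\E_{Oa}\exp(tW_a)$, so it converges when $W_a$ is bounded. The next result covers three standard models.

\begin{proposition}[Existence]\label{prop:exist}
Under Assumptions~\ref{as:exch} and~\ref{as:seq}, each of the following implies Assumption~\ref{as:bridge}. In parts 2 and 3, the stated model holds under each $\PP_{Oa}$, with parameters that may depend on $a$, and $\epsilon\perp(U,S_2)$.
\begin{enumerate}
\item $U$ takes finitely many values and $S_1$ is complete.
\item $S_1=U+\kappa(S_2)+\epsilon$ in $\R^d$, where $|\E\exp(i\zeta^\top\epsilon)|\asymp(1+|\zeta|)^{-s}$ for some $s>d/2$. There is a selection bridge function, $\E_{Oa}[q(S_1-\kappa(S_2))\mid U,S_2]=W_a$, with $q$ the sum of a constant and an element of $L_2(\R^d)$.
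\item $S_1=\Gamma U+\kappa(S_2)+\epsilon$, where $\epsilon$ is Gaussian and $\Gamma$ has full column rank. The confounder is bounded, $e$ is logistic in $U$, and \textup{(C)} holds.
\end{enumerate}
\end{proposition}

\subsection{Identification via Opposite Ordering}

Lemma~\ref{lem:moments} does not say which value of $W_0$ goes with a given value of $W_1$. We now construct functions $\lambda_0,\lambda_1$ that put the two ratios on a common scale.

\begin{definition}[Matching Functions]\label{def:match}
\begin{enumerate}
\item For finite $U$, let $\lambda_1(t)$ be the number of atoms of $W_1$ that are at least $t$, and $\lambda_0(t)$ the number of atoms of $W_0$ that are at most $t$.
\item Under \textup{(R)}, put $\omega_a(t)=t$ and
\begin{align*}
\lambda_1(t)&=\E_{O1}\big[\omega_1(W_1)\big(\ind{W_1>t}+\tfrac12\ind{W_1=t}\big)\big],\\
\lambda_0(t)&=\E_{O0}\big[\omega_0(W_0)\big(\ind{W_0<t}+\tfrac12\ind{W_0=t}\big)\big].
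\end{align*}
\item Under \textup{(V)}, use the same formulas with $\omega_a(t)=|\pi_{Ea}t-\pi_{Oa}|$.
\item Under \textup{(C)}, put $\lambda_0=\lambda_1=1$ if $W_1$ is constant. Otherwise let $\underline w_a$ and $\overline w_a$ be the essential infimum and supremum of $W_a$. With $1/\infty=0$, solve
\begin{equation}\label{eq:c}
\frac{c_1}{\overline w_1-1}+\frac{c_0}{\underline w_0-1}=-1,\qquad
\frac{c_1}{\underline w_1-1}+\frac{c_0}{\overline w_0-1}=-1
\end{equation}
for $(c_0,c_1)$, and put $\lambda_1(t)=1+(t-1)/c_1$ and $\lambda_0(t)=\{1+(t-1)/c_0\}^{-1}$.
\end{enumerate}
\end{definition}

These functions depend only on the $\pi_{ga}$ and on the distributions identified in Lemma~\ref{lem:moments}. The proof of our main theorem shows that \eqref{eq:c} has a unique solution.

\begin{theorem}[Identification Without Exact Balance]\label{thm:main}
Suppose that Assumptions~\ref{as:exch}--\ref{as:bridge} hold, together with a specified one of the following:
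\begin{enumerate}
\item \textup{(M)}, with $U$ taking finitely many values;
\item \textup{(M)} and \textup{(R)};
\item \textup{(M)} and \textup{(V)};
\item \textup{(C)}.
\end{enumerate}
Take $\lambda_0,\lambda_1$ from the corresponding part of Definition~\ref{def:match}. Then $\lambda_0(W_0)=\lambda_1(W_1)$ almost surely, and
\begin{equation}\label{eq:main}
\mu(a)=\sum_{b\in\{0,1\}}\pi_{Ob}\,\E_{Ob}\big[\bar m_a(\lambda_b(W_b))\big],\qquad
\bar m_a(l)=\E_{Oa}[Y\mid\lambda_a(W_a)=l].
\end{equation}
Hence $\tau$ is identified. So is the joint distribution of $(e(U),Y(a))$ given $G=O$, for each $a$.
\end{theorem}

The last statement identifies quantile effects, and also the average effect at each level of the unobserved propensity to take treatment. In cases 2--4 the confounder may have any dimension, and its distribution may have both atoms and a continuous part. Case 1 combines with Proposition~\ref{prop:exist} to give a statement with no bridge assumption.

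\begin{corollary}\label{cor:finite}
Let $U$ take finitely many values, whose number need not be known. Suppose that Assumptions~\ref{as:exch} and~\ref{as:seq} hold and that $S_1$ and $S_3$ are complete. Then \textup{(M)} identifies $\tau$, without randomization or external validity.
\end{corollary}

\begin{remark}[Connection to IKMW]
Under (C), we have $Q_{O,1-a}=Q_{Oa}+(Q_{Ea}-Q_{Oa})/c_a$, and therefore
\[
\mu(a)=\E_{Oa}[Y]+\frac{\pi_{O,1-a}}{c_a}\big(\E_{Oa}[W_aY]-\E_{Oa}[Y]\big).
\]
Under (R) and (V), $c_a=\pi_{O,1-a}$ and the right side is $\E_{Oa}[W_aY]$. This is the formula $\E_{Oa}[q_{a,1}Y]$ of their Theorem 2. More generally, among models whose observed distribution satisfies Assumption~\ref{as:bridge}, each of cases 2--4 assumes strictly less than that theorem and concludes more.
\end{remark}

\subsection{Identification via a Single Balance Condition}

Under (R) or (V), with $\omega_a$ as in Definition~\ref{def:match}, the measure
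\begin{equation}\label{eq:nu}
\nu(du)=\omega_a(w_a(u))\,Q_{Oa}(du)
\end{equation}
does not depend on $a$. Under (R) it equals $Q_{Ea}$. Under (V) it is the variation measure of $\pi_{Ea}Q_{Ea}-\pi_{Oa}Q_{Oa}$, and these two signed measures sum to zero. For finite $U$, the masses of $\nu$ can match the arms with no ordering assumption.

\begin{theorem}[Generic Identification]\label{thm:generic}
Let $U$ take $k$ values, and let Assumptions~\ref{as:exch}--\ref{as:bridge} and \textup{(R)} hold. Suppose that $w_0$, $w_1$ and $u\mapsto\nu(\{u\})$ are one-to-one. Then $\tau$ has the same value in every model with the same observed distribution and at most $k$ types that satisfies Assumptions~\ref{as:exch}--\ref{as:comp} and \textup{(R)}. The three maps are one-to-one for Lebesgue-almost every distribution of $(U,A,G)$ satisfying \textup{(R)}. Both statements also hold with \textup{(V)} in place of \textup{(R)}.
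\end{theorem}

A randomized experiment may therefore come from a population with an almost arbitrary, unknown mix of types.

\subsection{Limits of Identification}

\begin{theorem}[Impossibility]\label{thm:limits}
\begin{enumerate}
\item For $U\in(0,1)$, Assumptions~\ref{as:exch}--\ref{as:bridge} together with any single one of \textup{(R)}, \textup{(V)}, \textup{(M)} do not identify $\tau$. This is so even if $S_1(a)$ and $S_3(a)$ each determine $U$.
\item For binary $U$, Assumptions~\ref{as:exch}--\ref{as:bridge} alone fail to identify $\tau$ at almost every value of $(\pi_{Oa},Q_{Oa},m_a)_{a=0,1}$.
\item For every $J\ge1$, Assumptions~\ref{as:exch}--\ref{as:comp}, \textup{(R)}, \textup{(M)} and solvability of \eqref{eq:rec} for $j\le J$ do not identify $\tau$, even if all variables take finitely many values.
\end{enumerate}
\end{theorem}

Among (R), (V) and (M), the number of conditions needed is thus exactly two in general, and generically exactly one for a finite confounder. Part 3 with $J=1$ shows that one cannot simply substitute (M) for (V) in Theorem 2 of IKMW.

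\section{Estimation and Inference}\label{sec:est}

We now restore $X$ and assume neither (R) nor (V). Let $U\in\{1,\dots,k\}$ with $k$ known, and put $D=(S_2,A,X)$. Choose bounded features $b_1(S_1,D)$ and $b_3(S_3,D)$ in $\R^k$, each with first coordinate $1$. If a proxy has $k$ values, one can use the constant and $k-1$ indicators. Define
\[
T=\big(\ind{G=O}b_1b_3^\top,\ \ind{G=E}b_1b_3^\top,\ \ind{G=O}Yb_1\big),\qquad \eta(D)=\E[T\mid D].
\]

Let $\Omega$ be the open set of triples $(M,N,y)$ such that $M$ is invertible and $NM^{-1}$ has $k$ distinct real eigenvalues. On $\Omega$, let $\Pi_{0j}$ and $\Pi_{1j}$ be the spectral projections of $NM^{-1}$ for its $j$th smallest and $j$th largest eigenvalue. Let $\Psi_a(M,N,y)\in\R^{4k}$ have coordinates
\[
p_{a'j}=\ind{a'=a}(\Pi_{aj}M)_{11},\qquad t_{a'j}=\ind{a'=a}(\Pi_{aj}y)_1,\qquad a'\in\{0,1\},\ j\le k.
\]
On the open set $\Xi\subset\R^{4k}$ where every $p_{aj}$ is positive, let
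\[
\Phi(p,t)=\sum_{j=1}^k(p_{0j}+p_{1j})\Big(\frac{t_{1j}}{p_{1j}}-\frac{t_{0j}}{p_{0j}}\Big).
\]
The second nuisance function is $\xi(X)=\E[\Psi_A(\eta(D))\mid X]$. We show in the appendix that $\E[\Phi(\xi(X))]=\PP(G=O)\,\tau$. Correcting both regressions to first order gives the score
\[
\psi(\eta,\xi)=\Phi(\xi(X))+\nabla\Phi(\xi(X))^\top\Big\{\Psi_A(\eta(D))+\Psi_A'(\eta(D))\big(T-\eta(D)\big)-\xi(X)\Big\},
\]
where $\Psi_a'$ is the derivative of $\Psi_a$. We cross-fit it as in \citet{DML}.

\begin{definition}[Cross-fitted Estimator]
Split the $n$ observations at random into a fixed number (at least two) of folds of nearly equal size. For each observation $i$, let $\hat\psi_i$ be its score computed with estimates $(\hat\eta,\hat\xi)$ from the other folds. With $n_O$ the number of observational units, set
\[
\hat\tau=\frac1{n_O}\sum_{i=1}^n\hat\psi_i,\qquad
\hat\sigma^2=\frac n{n_O^2}\sum_{i=1}^n\big(\hat\psi_i-\hat\tau\,\ind{G_i=O}\big)^2.
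\]
\end{definition}

\begin{assumption}[Regularity and Error Rates]\label{as:rate}
The outcome $Y$ is bounded. The functions $\eta$ and $\xi$ take values in fixed compact subsets of $\Omega$ and $\Xi$, and so do their estimates with probability tending to one. In each fold, $\|\hat\eta-\eta\|_{L_2(\PP)}+\|\hat\xi-\xi\|_{L_2(\PP)}=o_{\PP}(n^{-1/4})$.
\end{assumption}

If $(S_2,X)$ has finite support, $Y$ is bounded and $\eta(D)\in\Omega$, then estimates based on cell means satisfy this assumption at rate $n^{-1/2}$.

\begin{theorem}[Asymptotic Distribution]\label{thm:normal}
Under Assumptions~\ref{as:exch}, \ref{as:seq}, \ref{as:rate} and \textup{(M)},
\[
\sqrt n(\hat\tau-\tau)\rightsquigarrow\mathcal N(0,\sigma^2),\qquad
\sigma^2=\frac{\E\big[(\psi(\eta,\xi)-\tau\ind{G=O})^2\big]}{\PP(G=O)^2},
\]
and $\hat\sigma^2\to\sigma^2$ in probability. If $\sigma>0$, the interval $\hat\tau\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$, where $z_{1-\alpha/2}$ is the standard normal quantile, has asymptotic coverage $1-\alpha$.
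\end{theorem}

\section{Extensions}\label{sec:ext}

\subsection{Identification via Outcome Bridge Functions}

Theorem 1 of IKMW uses completeness of $S_1$ and an outcome bridge function. It extends in the same way as their Theorem 2.

\begin{proposition}\label{prop:outcome}
Let Assumptions~\ref{as:exch} and~\ref{as:seq} hold, let $S_1$ be complete, and let $W_0,W_1$ be bounded. Suppose that for each $a$ there are two sequences $(h_{a,j})_{j\ge0}$ and $(\tilde h_{a,j})_{j\ge0}$ of admissible functions of $(S_3,S_2)$ that solve \eqref{eq:rec} with $S_1$ and $S_3$ exchanged, where
\[
\E_{Oa}[Y-h_{a,0}\mid S_1,S_2]=0,\qquad \tilde h_{a,0}=1.
\]
Then \eqref{eq:main} identifies $\tau$ in each of the four cases of Theorem~\ref{thm:main}.
\end{proposition}

\subsection{Finitely Many Bridge Functions}

By Theorem~\ref{thm:limits}, $J$ bridge functions do not give point identification. With a Lipschitz ordering, however, the remaining ambiguity is of order at most $1/J$.

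\begin{proposition}\label{prop:finiteJ}
Fix $K>1$ and $J\ge1$. Consider models satisfying Assumptions~\ref{as:exch}--\ref{as:comp} and \textup{(R)} in which $|Y|\le K$, $W_a\in[1/K,K]$, and $W_{1-a}=f_a(W_a)$ for nonincreasing $K$-Lipschitz maps $f_0,f_1$ of $[1/K,K]$ into itself. If two such models share an observed distribution for which \eqref{eq:rec} is solvable for $j\le J$, then their values of $\tau$ differ by at most $C_K/J$, where $C_K$ depends only on $K$.
\end{proposition}

\section{Conclusions}\label{sec:concl}

Sequential short-term outcomes can correct for imbalance in the experiment as well as for confounding in the observational data. The experiment must reproduce the short-term response of each latent type, but it need not reproduce the proportions of the types.

Some questions remain open. For continuous confounders, Assumption~\ref{as:bridge} is in general stronger than the existence of one bridge function. Its growth condition excludes, for example, an unbounded Gaussian confounder with logistic selection. Our inference theory covers only finitely many types with separated density ratios, and we have not studied its finite-sample performance.

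\appendix
\section{Proofs}

\subsection{Supporting Lemmas}

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{as:exch} and~\ref{as:seq}, $\ell_a(S)=\E_{Oa}[W_a\mid S]$, and $(Y,S_3)\perp S_1\mid S_2,U$ under $\PP_{Oa}$. Write $\bar f=\E_{Oa}[f\mid U,S_2]$. For admissible functions $f,g$ of $(S_1,S_2)$,
\begin{equation}\label{eq:step}
\E_{Oa}[g-\ell_a(S)f\mid S_3,S_2]=\E_{Oa}[\bar g-W_a\bar f\mid S_3,S_2],
\end{equation}
and $\bar g-W_a\bar f$ is integrable given $S_2$. The last statement also holds with $S_1$ and $S_3$ exchanged.
\end{lemma}

\begin{proof}
By Assumption~\ref{as:exch}, the distribution of $S$ given $U$ is the same under $\PP_{Ea}$ and $\PP_{Oa}$. Hence $W_a$ is the density ratio of $(U,S)$, and its conditional mean given $S$ is $\ell_a(S)$. Under $\PP_{Oa}$, the distribution of $(Y,S)$ given $U$ is that of $(Y(a),S(a))$ given $U,G=O$. The conditional independence therefore follows from Assumption~\ref{as:seq}.

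Now condition on $S_2$. We have $\E_{Oa}[W_a|f|\mid S_2]=\E_{Oa}[\ell_a(S)|f|\mid S_2]<\infty$, so $W_af$ and $W_a\bar f$ are conditionally integrable. The tower property, first given $S$ and then given $(U,S_3,S_2)$, yields
\[
\E_{Oa}[\ell_a(S)f\mid S_3,S_2]=\E_{Oa}[W_af\mid S_3,S_2]=\E_{Oa}[W_a\bar f\mid S_3,S_2].
\]
Likewise $\E_{Oa}[g\mid S_3,S_2]=\E_{Oa}[\bar g\mid S_3,S_2]$. The only independence used here is $S_1\perp S_3\mid S_2,U$, which is symmetric.
\end{proof}

\begin{lemma}\label{lem:label}
Let Assumption~\ref{as:exch} hold. Suppose that $\lambda_0(W_0)=\lambda_1(W_1)=\Lambda$ and that $e(U)$ is a measurable function of $\Lambda$, almost surely. Then \eqref{eq:main} holds. Moreover, the distribution of $(e(U),Y(a))$ given $G=O$ is determined by $\pi_{Ob}$, $\lambda_b$ and the distribution of $(W_b,Y)$ under $\PP_{Ob}$, for $b=0,1$.
\end{lemma}

\begin{proof}
Condition on $G=O$. We have $\PP(A=1\mid U,Y(a))=e(U)$, and $\Lambda$ is a function of $U$ that determines $e(U)$. Thus
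\[
\PP(A=1\mid\Lambda,Y(a))=e(U)=\PP(A=1\mid\Lambda)\in(0,1).
\]
It follows that $Y(a)$ given $\Lambda$ has the distribution of $Y$ given $\Lambda,A=a$. Averaging its mean over $\Lambda$ gives \eqref{eq:main}. The listed objects determine the distribution of $(\Lambda,A,Y)$, since $\Lambda=\lambda_b(W_b)$ on $\{A=b\}$. They therefore determine both the distribution of $(\Lambda,Y(a))$ and the map from $\Lambda$ to $e(U)$.
\end{proof}

\begin{lemma}\label{lem:rank}
Let $\beta$ be a finite measure on $\R$ and put $H(z)=\beta((-\infty,z))+\beta(\{z\})/2$. Suppose that for some $z_0$, $\PP(Z\in B\setminus\{z_0\})=0$ whenever $\beta(B)=0$. Then $Z$ is almost surely a measurable function of $H(Z)$.
\end{lemma}

\begin{proof}
For $s<t$ we have $H(t)-H(s)\ge\beta([s,t])/2$. So the level sets of $H$ are intervals, and those with more than one point are $\beta$-null. There are countably many of the latter, so their union $B$ is $\beta$-null. The function $H$ is strictly increasing on $B^c\cup\{z_0\}$, which contains $Z$ almost surely. Its inverse there is monotone, hence measurable.
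\end{proof}

\subsection{Proofs for Sections~\ref{sec:setup} and~\ref{sec:id}}

\begin{proof}[Proof of Lemma~\ref{lem:implied}]
Under (R) and (V), $Q_{Ea}=\pi_{O0}Q_{O0}+\pi_{O1}Q_{O1}$, which is (C) with $c_a=\pi_{O,1-a}$. Under (C), put $L=(dQ_{O0}/dQ_{O1})(U)\in(0,\infty)$. Then
\begin{equation}\label{eq:L}
W_1=1+c_1(L-1),\qquad W_0=1+c_0(L^{-1}-1),\qquad e(U)=\frac{\pi_{O1}}{\pi_{O1}+\pi_{O0}L}.
\end{equation}
So (M) holds with $Z=-L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Equations \eqref{eq:rec} and \eqref{eq:step}, with completeness at almost every $s_2$, give $\bar q_{a,j}=W_a\bar q_{a,j-1}$. Since $\bar q_{a,0}=1$, induction gives the first identity in \eqref{eq:moments}. The second follows from $Y\perp S_1\mid U,S_2$.

Under Assumption~\ref{as:bridge}, \eqref{eq:moments} gives $\E_{Oa}\exp(tW_a)<\infty$. By dominated convergence, for every Borel set $B$ and $|s|\le t$,
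\[
\E_{Oa}\big[\exp(sW_a)\ind{Y\in B}\big]=\sum_{j\ge0}\frac{s^j}{j!}\,\E_{Oa}\big[\E_{Oa}[q_{a,j}\ind{Y\in B}\mid S_2]\big].
\]
Two models with the same observed distribution can use the same functions $q_{a,j}$, so they agree on the right side. A finite measure is determined by a moment generating function that is finite near zero. The models therefore agree on $\PP_{Oa}(W_a\in\cdot\,,Y\in B)$ for every $B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
In each part we show that $W_a$ is bounded, and find $q_{a,j}$, integrable given $S_2$, with $\bar q_{a,j}=W_a^j$. Then $\ell_a$ is bounded, so the $q_{a,j}$ are admissible. Equation \eqref{eq:step} gives \eqref{eq:rec}, and the series converges.

\emph{Part 1.} Boundedness is immediate. Given $S_2$, restrict attention to types of positive probability, and let $\rho_u=\PP_{Oa}(U=u\mid S_1,S_2)$. Completeness of $S_1$ says that the $\rho_u$ are linearly independent. Their Gram matrix is therefore invertible, and its entries are
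\[
\E_{Oa}[\rho_u\rho_v\mid S_2]=\PP_{Oa}(U=u\mid S_2)\,\E_{Oa}[\rho_v\mid U=u,S_2].
\]
Hence every function of $U$ equals $\bar q$ for a linear combination $q$ of the $\rho_v$. Its coefficients are measurable in $S_2$, and it is bounded given $S_2$.

\emph{Part 2.} By Plancherel's theorem, $\epsilon$ has a square integrable density, and $q\mapsto\E q(\cdot+\epsilon)$ maps $\R+L_2(\R^d)$ onto $\R+H^s(\R^d)$. For $s>d/2$, the Sobolev space $H^s(\R^d)$ consists of bounded continuous functions and is closed under multiplication. By hypothesis $w_a$ has a version in $\R+H^s(\R^d)$, so the same is true of each $w_a^j$. Let $q_{a,j}$ be its preimage evaluated at $S_1-\kappa(S_2)$. It is integrable by the Cauchy--Schwarz inequality.

\emph{Part 3.} Here $L$ is the exponential of an affine function of the bounded variable $U$. By \eqref{eq:L}, $W_a$ is bounded and $W_a^j$ is a finite linear combination of terms $\exp(\theta^\top U)$. Choose $\gamma$ with $\Gamma^\top\gamma=\theta$. Then $\exp\{\gamma^\top(S_1-\kappa(S_2))\}/\E\exp(\gamma^\top\epsilon)$ has conditional mean $\exp(\theta^\top U)$.
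\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:moments} and~\ref{lem:label}, it suffices to show that the $\lambda_a$ are well defined, that $\lambda_0(W_0)=\lambda_1(W_1)$, and that this common value determines $e(U)$.

\emph{Case 1.} Let $z_1<\dots<z_k$ be the atoms of $Z$. They are the same under each $Q_{ga}$. By (M), on $\{Z=z_j\}$ the ratio $W_1$ takes its $j$th largest value and $W_0$ takes its $j$th smallest. So $\lambda_0(W_0)=\lambda_1(W_1)=j$. This determines $Z$ and hence $e(U)$.

\emph{Cases 2 and 3.} Let $\beta$ be the image under $z$ of the measure $\nu$ in \eqref{eq:nu}, and define $H$ as in Lemma~\ref{lem:rank}. For $u,u'$ outside a null set, (M) gives
\[
w_1(u')>w_1(u)\iff z(u')<z(u)\iff w_0(u')<w_0(u),
\]
and the same equivalences for equalities. Since $\nu$ is common to the two arms,
\[
\lambda_1(W_1)=H(Z)=\lambda_0(W_0).
\]
The function $\omega_1$ vanishes at one point at most, and $W_1$ is a one-to-one function of $Z$. So there is a $z_0$ such that the density $\omega_1(W_1)$ of $\nu$ relative to $Q_{O1}$ is positive on $\{Z\ne z_0\}$. As the $Q_{ga}$ have the same null sets, Lemma~\ref{lem:rank} applies. Thus $H(Z)$ determines $Z$ and $e(U)$.

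\emph{Case 4.} We use \eqref{eq:L}. If $W_1$ is constant, then $L=1$ and $e(U)$ is constant, as required. Otherwise, since $\E_{O1}L=1$, the essential bounds of $L$ satisfy $0\le\underline l<1<\overline l\le\infty$. By monotonicity, $\overline l$ corresponds to $(\overline w_1,\underline w_0)$ and $\underline l$ to $(\underline w_1,\overline w_0)$. The identity
\[
\frac1{l-1}+\frac1{l^{-1}-1}=-1
\]
holds for all $l\in[0,\infty]\setminus\{1\}$, so the true $(c_0,c_1)$ solves \eqref{eq:c}. Write its two equations as $c_1x_i+c_0y_i=-1$, $i=1,2$. Then $x_1\ge0>x_2$, and substituting for $y_i$ gives
\[
x_1y_2-x_2y_1=(x_2-x_1)/c_0\ne0.
\]
The solution is therefore unique. Hence $\lambda_0(W_0)=\lambda_1(W_1)=L$, which determines $e(U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Any competing model also satisfies Assumption~\ref{as:bridge}, which depends only on the observed distribution. By Lemma~\ref{lem:moments} it has the same distribution of $(W_a,Y)$. Since $W_a$ has $k$ atoms, the competitor has exactly $k$ types and its ratios $w_a$ are one-to-one.

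Define $\lambda_a(t)=\omega_a(t)\PP_{Oa}(W_a=t)$, which is the same function in both models. In each model, \eqref{eq:nu} gives $\lambda_0(W_0)=\nu(\{U\})=\lambda_1(W_1)$. In the given model, $\lambda_a$ takes $k$ distinct values on the atoms of $W_a$, so it does in the competitor too. Thus the common value determines $U$ in both models, and Lemma~\ref{lem:label} gives the same $\tau$.

Under (R), the distributions $Q_{E0}=Q_{E1}$, $Q_{O0}$ and $Q_{O1}$ vary freely in open simplices. Under (V), the free parameters are the distribution of $U$ and the probabilities $\PP(A=1\mid U=u,G=g)$. In either case, a tie between two types in $w_0$, $w_1$ or $\nu(\{u\})^2$ is a nontrivial polynomial equation after clearing denominators. A finite union of such zero sets is Lebesgue-null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
\emph{Part 1.} Let $\phi$ be a piecewise smooth bijection of $(0,1)$ with $\phi'\ne0$ almost everywhere. Let $G$ be uniform. Given $G=g$, let $(U,A)$ have density $p_{ga}(u)$, where
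\[
p_{E1}=\frac12,\qquad p_{O1}=\frac{1+2u}4,\qquad p_{E0}=\frac{|\phi'(u)|}2,\qquad p_{O0}=\frac{|\phi'(u)|\{3-2\phi(u)\}}4.
\]
Let $S_2$ be constant, $S_1(1)=S_3(1)=Y(1)=U$, $S_1(0)=S_3(0)=\phi(U)$ and $Y(0)=0$. Then $W_1=2/(1+2U)$ and $W_0=2/\{3-2\phi(U)\}$. In arm $a$, $W_a$ is a bounded function of $S_1$, so Assumptions~\ref{as:exch}--\ref{as:bridge} hold with $q_{a,j}=W_a^j$. The substitution $s=\phi(u)$ shows that the observed distribution does not depend on $\phi$, and that
\[
\Delta(\phi):=\tau_\phi-\tau_{\mathrm{id}}=\frac14\int_0^1\{\phi^{-1}(s)-s\}(3-2s)\,ds.
\]
The identity map satisfies (R), (V) and (M). Each of these conditions also holds for another map:
\begin{itemize}
\item $\phi(u)=1-u$ satisfies (R), and $\Delta(\phi)=1/12$.
\item $\phi(u)=u^2$ satisfies (M) with $Z=U$, and $\Delta(\phi)=11/120$.
\item Let $\phi(u)=u$ for $u\le1/2$, and $2\phi(u)-1=\{1-(2u-1)^2\}^{1/2}$ for $u>1/2$. Then $|\phi'(u)|\{2\phi(u)-1\}=2u-1$. So $p_{E0}-p_{O0}=p_{O1}-p_{E1}$, which is (V). Here $\phi^{-1}=\phi$, and
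\[
\Delta(\phi)=\frac1{16}\int_0^1\big(\sqrt{1-x^2}-x\big)(2-x)\,dx=\frac{\pi-2}{32}.
\]
\end{itemize}

\emph{Part 2.} Given a model with $U\in\{0,1\}$, construct another as follows. Keep the distribution of $(G,A)$ and the $Q_{g1}$, and replace $Q_{g0}(u)$ by $Q_{g0}(1-u)$. Given $U=u$, and independently of $(G,A)$, draw $(S(1),Y(1))$ from its original observational distribution at $u$, and $(S(0),Y(0))$ from its original observational distribution at $1-u$. This only renames the types within the control arm, so it preserves the observed distribution and Assumptions~\ref{as:exch}--\ref{as:bridge}. It changes $\tau$ by
\[
\pi_{O0}\{Q_{O0}(0)-Q_{O0}(1)\}\{m_1(1)-m_1(0)\}-\pi_{O1}\{Q_{O1}(0)-Q_{O1}(1)\}\{m_0(1)-m_0(0)\},
\]
which is a nonzero polynomial in the parameters.

\emph{Part 3.} Let $k=J^2+J+3$. The $k$ functions $u^i$, $-J^2\le i\le J+2$, are linearly independent on $\{1,\dots,k\}$ by the Vandermonde determinant. Choose $\delta\in\R^k$ with
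\begin{equation}\label{eq:delta}
\sum_u\delta_uu^i=0\quad(-J^2\le i\le J+1),\qquad\sum_u\delta_uu^{J+2}=1.
\end{equation}
For small $|t|$, the $k\times k$ matrix $p_t(u,s)=1+\ind{u=s}+t\delta_u$ has positive entries and is invertible. Put $p_t(u)=\sum_sp_t(u,s)$. Let $(G,A)$ be uniform, and set
\[
Q_{O1}(u)\propto p_t(u),\qquad Q_{E0}(u)=Q_{E1}(u)\propto u\,p_t(u),\qquad Q_{O0}(u)\propto u^{J+1}p_t(u).
\]
Let $S_2$ be constant and $Y(0)=0$. Given $U=u$, draw the following independently of one another and of $(G,A)$:
\begin{gather*}
S_3(0)=S_3(1)\sim p_t(u,\cdot)/p_t(u),\qquad Y(1)\sim\mathrm{Bernoulli}(u/k),\\
S_1(1)\sim\mathrm{Binomial}(J,u/k),\qquad S_1(0)\sim\mathrm{Binomial}(J,u^{-J}).
\end{gather*}
Assumptions~\ref{as:exch} and~\ref{as:seq} and (R) hold by construction, and invertibility of $p_t$ gives Assumption~\ref{as:comp}. Since $w_1\propto u$ and $w_0\propto u^{-J}$, (M) holds with $Z=-U$. For $j\le J$, the $j$th factorial moment of $S_1(a)$ given $U$ is a positive multiple of $W_a^j$. So \eqref{eq:rec} is solvable for $j\le J$, by \eqref{eq:step}.

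Given $(G,A)$, the probability of each observed cell is a ratio of linear combinations of sums $\sum_up_t(u,s)u^i$, with coefficients free of $t$. In the treated arm, $0\le i\le J+1$, because $Y$ is unobserved in the experiment. In the control arm, $i$ is $1-jJ$ or $J+1-jJ$ for some $0\le j\le J$. By \eqref{eq:delta}, the observed distribution does not depend on $t$. But
\[
\tau=\frac12\E_{O1}[Y]+\frac1{2k}\cdot\frac{\sum_up_t(u)u^{J+2}}{\sum_up_t(u)u^{J+1}}
\]
is strictly increasing in $t$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:est}}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
\emph{Step 1: the population identity.} Fix $D$ with $A=a$. Let $B_1$ and $B_3$ have $j$th columns $\E[b_1\mid U=j,D]$ and $\E[b_3\mid U=j,D]$. By Assumption~\ref{as:exch}, further conditioning on $G$ does not change the distribution of $(S_1,S_3)$ given $(U,D)$. Put $\gamma_j^g=\PP(U=j,G=g\mid D)$ and $v_j=\E[Y\ind{U=j,G=O}\mid D]$. By the conditional independence in Lemma~\ref{lem:step}, $\eta(D)=(M,N,y)$ satisfies
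\[
M=B_1\diag(\gamma^O)B_3^\top,\qquad N=B_1\diag(\gamma^E)B_3^\top,\qquad y=B_1v.
\]
Since $M$ is invertible, so are its three factors, and $NM^{-1}=B_1\diag(\gamma_j^E/\gamma_j^O)B_1^{-1}$. Because $S_2\perp G\mid U,A,X$, the eigenvalues are
\[
\frac{\gamma^E_j}{\gamma^O_j}=w_a(j,X)\,\frac{\PP(G=E\mid A=a,X)}{\PP(G=O\mid A=a,X)}.
\]
They are distinct, so by (M) we can label the types, given $X$, in strictly increasing order of $Z$. The eigenvalues then increase in $j$ for $a=0$ and decrease for $a=1$. In both arms $\Pi_{aj}=B_1\iota_j\iota_j^\top B_1^{-1}$, where $\iota_j$ is the $j$th coordinate vector.

The first rows of $B_1$ and $B_3$ consist of ones. Hence $(\Pi_{aj}M)_{11}=\gamma_j^O$ and $(\Pi_{aj}y)_1=v_j$, and the coordinates of $\xi(X)$ satisfy
\[
p_{aj}=\PP(U=j,A=a,G=O\mid X),\qquad t_{aj}/p_{aj}=\E[Y(a)\mid U=j,X,G=O].
\]
It follows that $\E[\psi(\eta,\xi)]=\E[\Phi(\xi(X))]=\PP(G=O)\,\tau$.

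\emph{Step 2: the remainder.} Simple eigenvalues and their projections are smooth functions of a matrix. So $\Psi_a$ is smooth on $\Omega$, and $\Phi$ is smooth on $\Xi$. On a compact subset of its open domain, a smooth map $F$ is Lipschitz, as is $F'$, and
\[
|F(x)-F(x')-F'(x')(x-x')|\le C|x-x'|^2.
\]
This follows from Taylor's theorem for nearby points and from boundedness for the others. Fix functions $(\tilde\eta,\tilde\xi)$ with values in the compact sets of Assumption~\ref{as:rate}. Conditioning on $D$ and on $X$ gives
\begin{align*}
\E[\psi(\tilde\eta,\tilde\xi)-\psi(\eta,\xi)]
={}&\E\big[\Phi(\tilde\xi)+\nabla\Phi(\tilde\xi)^\top(\xi-\tilde\xi)-\Phi(\xi)\big]\\
&+\E\big[\nabla\Phi(\tilde\xi)^\top\{\Psi_A(\tilde\eta)+\Psi_A'(\tilde\eta)(\eta-\tilde\eta)-\Psi_A(\eta)\}\big].
\end{align*}
Let $\varepsilon=\|\tilde\eta-\eta\|_{L_2(\PP)}+\|\tilde\xi-\xi\|_{L_2(\PP)}$. The last display is at most $C\varepsilon^2$ in absolute value. Since $T$ is bounded, we also have $\|\psi(\tilde\eta,\tilde\xi)-\psi(\eta,\xi)\|_{L_2(\PP)}\le C\varepsilon$.

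\emph{Step 3: the limit.} Let $\psi_i$ be the true score of observation $i$. Given the other folds, the average of $\hat\psi_i-\psi_i$ over one fold has mean $o_{\PP}(n^{-1/2})$ and variance $o_{\PP}(n^{-1})$, by Step 2. Chebyshev's inequality gives
\[
\sqrt n(\hat\tau-\tau)=\frac n{n_O}\cdot\frac1{\sqrt n}\sum_{i=1}^n\big(\psi_i-\tau\ind{G_i=O}\big)+o_{\PP}(1).
\]
The summands are bounded and have mean zero by Step 1, so the central limit theorem applies. By Step 2 and Markov's inequality, $n^{-1}\sum_i(\hat\psi_i-\psi_i)^2=o_{\PP}(1)$. Together with $\hat\tau\to\tau$ and the law of large numbers, this gives $\hat\sigma^2\to\sigma^2$ in probability. Coverage follows from Slutsky's theorem.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ext}}

\begin{proof}[Proof of Proposition~\ref{prop:outcome}]
By the conditional independence in Lemma~\ref{lem:step}, $\E_{Oa}[Y-h_{a,0}\mid U,S_2]$ has conditional mean zero given $(S_1,S_2)$. It vanishes by completeness of $S_1$. The exchanged form of \eqref{eq:step} and completeness then give, by induction,
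\[
\E_{Oa}[h_{a,j}\mid U,S_2]=W_a^j\,\E_{Oa}[Y\mid U,S_2],\qquad \E_{Oa}[\tilde h_{a,j}\mid U,S_2]=W_a^j.
\]
So all moments $\E_{Oa}[W_a^jY]$ and $\E_{Oa}[W_a^j]$ are identified. By the Weierstrass theorem, moments determine a finite signed measure among those with compact support. This identifies the distribution of $W_a$ and the regression $\E_{Oa}[Y\mid W_a]$. Along with the $\pi_{ga}$, these are all that Definition~\ref{def:match} and \eqref{eq:main} use. The proof of \eqref{eq:main} itself did not use Assumptions~\ref{as:comp} or~\ref{as:bridge}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finiteJ}]
Mark the second model by primes. Write $\E_E$ for expectation over $U\sim Q_{E0}=Q_{E1}$, and let $C$ denote constants that depend only on $K$. For a polynomial $P$ of degree less than $J$,
\[
\E_E[P(W_a)]=\E_{Oa}[W_aP(W_a)],\qquad \E_E[P(W_a)m_a(U)]=\E_{Oa}[W_aP(W_a)Y].
\]
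The two models agree on these quantities by Lemma~\ref{lem:moments}. Jackson's theorem \citep{DL} states that a $1$-Lipschitz function $\varphi$ on $[1/K,K]$ is uniformly within $C/J$ of such a polynomial. Hence
\begin{equation}\label{eq:jackson}
\big|\E_E\varphi(W_a)-\E_E'\varphi(W_a')\big|+\big|\E_E[\varphi(W_a)m_a]-\E_E'[\varphi(W_a')m_a']\big|\le C/J.
\end{equation}

Put $g=1/f_a$ and $g'=1/f_a'$. Both are nondecreasing and $K^3$-Lipschitz. By (R),
\[
\mu(a)=\pi_{Oa}\E_{Oa}[Y]+\pi_{O,1-a}\,\E_E[g(W_a)m_a].
\]
Therefore \eqref{eq:jackson} gives
\[
|\mu(a)-\mu'(a)|\le C/J+K\,\E_E'|g(W_a')-g'(W_a')|.
\]
Let $d$ denote the Wasserstein-1 distance between distributions on $\R$. It equals the largest difference in means of a $1$-Lipschitz function, and it is attained by coupling the distributions as nondecreasing functions of a single variable \citep{Villani}. With all distributions taken in the respective experiments,
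\[
\E_E'|g(W_a')-g'(W_a')|=d\big(g(W_a'),g'(W_a')\big)\le d\big(g(W_a'),g(W_a)\big)+d\big(1/W_{1-a},\,1/W_{1-a}'\big).
\]
Both terms are at most $C/J$ by \eqref{eq:jackson}. Summing over $a$ completes the proof.
\end{proof}

\end{document}
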